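# The Limit of Lift-and-Project for Directed Steiner Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a flow relaxation for Directed Steiner Forest with branching constraints and a cost budget. In $\ell$-layered graphs with $k$ terminal pairs, $\ell+1$ rounds of the Sherali-Adams hierarchy bring its integrality gap down to $O(\ell\sqrt k\log k)$. Our main result is that semidefinite programming cannot improve the exponent $1/2$. For all constants $\gamma\in(0,1)$ and $\epsilon>0$, the gap after $k^\gamma$ rounds of the Lasserre hierarchy is at least $k^{(1-\gamma)/2-\epsilon}$ on instances with constantly many layers and $n=\mathrm{poly}(k)$ nodes. With other parameters, the construction gives a gap of $n^{1/4-\epsilon}$ after $n^{\delta}$ rounds for some $\delta=\delta(\epsilon)>0$. The best previous exponent was $1/16$.

We also show that no polynomial-size semidefinite formulation whose constraints are independent of the costs has gap $k^{1/2-\epsilon}$, while a polynomial-size linear one has gap $O(k^{1/2+\epsilon})$ in every graph.

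## 1 Introduction

An instance of Directed Steiner Forest (DSF) consists of a directed graph $G=(V,E)$, costs $c_e\ge0$, and terminal pairs $(s_p,t_p)$ for $p=1,\dots,k$. We seek a cheapest edge set containing an $s_p$–$t_p$ path for every $p$. We write $n=|V|$ and $OPT$ for the optimum cost, and we assume $k\ge2$. Directed Steiner Tree (DST) is the case of a single source.

**Definition 1.** *An instance is $\ell$-layered if $V$ has a partition $V_0,\dots,V_\ell$ with all sources in $V_0$, all sinks in $V_\ell$, and every edge going from some $V_i$ to $V_{i+1}$.*

For every constant $\epsilon>0$, DSF can be approximated in polynomial time within $O(k^{1/2+\epsilon})$ [8] and within $O(n^{2/3+\epsilon})$ [3]. It can be solved exactly in time $n^{O(k)}$ [13]. Dodis and Khanna [12] showed that it is as hard to approximate as Label Cover. Conditional lower bounds in terms of $k$ appear in [11, 23]. The latter rules out ratio $o(\sqrt k)$ under a strong form of the planted clique hypothesis. See [20] for a recent account.

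The standard linear programming (LP) relaxation is the following.

$$
\begin{aligned}
\min\ & \textstyle\sum_e c_ex_e && &&\text{(P0)}\\
\text{s.t. }& f^p \text{ is a unit } s_p\text{–}t_p \text{ flow} && \forall p &&(1)\\
& 0\le f^p_e\le x_e\le 1 && \forall p,e &&(2)
\end{aligned}
$$

For DST, the effect of lift-and-project is well understood. Rothvoss [24] obtained a gap of $O(\ell\log k)$ in $\ell$-layered graphs from $O(\ell)$ Lasserre rounds. Friggstad, Könemann, Kun-Ko, Louis, Shadravan and Tulsiani [14] obtained the same gap from $\ell$ Sherali-Adams rounds, using the constraint that every node has indegree at most one. Lower bounds on the number of rounds were recently proved in [2, 18].

This leaves two questions for instances with many sources. How far does the LP method of [14] go, and does semidefinite programming (SDP) go further? The closest earlier work is by Dinitz, Nazari and Zhang [10], who proved a gap of $n^{1/16-\Theta(\epsilon)}$ for DSF after $n^{\Omega(\epsilon)}$ Lasserre rounds. That bound leaves room for an SDP hierarchy to beat the algorithm of [8] by a polynomial factor.

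### 1.1 Our Results and Techniques

Indegree constraints are not valid for DSF, but they are valid among the paths through any one edge. For edges $e,e'$ in different layers, let $g_{e,e'}$ indicate that some pair uses both. Given a budget $\tau$, let $\mathcal P_\tau$ be the polytope defined by (1), (2) and the following constraints, with all variables in $[0,1]$.

$$
\begin{aligned}
& f^p_e+f^p_{e'}-1\le g_{e,e'}\le x_{e'} && \forall p,e,e' &&(3)\\
& \textstyle\sum_{e'\in\delta^{in}(u)}g_{e,e'}\le1 && \forall e,\ u \text{ in a layer after the head of } e &&(4)\\
& \textstyle\sum_{e'\in\delta^{out}(u)}g_{e,e'}\le1 && \forall e,\ u \text{ in a layer before the tail of } e &&(5)\\
& \textstyle\sum_e c_ex_e\le\tau && &&(6)
\end{aligned}
$$

The polytope $\mathcal P_{OPT}$ has an integer point. Indeed, give the edges of an optimum solution lengths under which shortest paths are unique, and route each pair on its shortest path. Two routes through the same two nodes then agree between them, which gives (4) and (5).

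The *gap after $t$ rounds* of a hierarchy is $OPT/\tau^*$, where $\tau^*$ is the least budget for which the level-$t$ lift of $\mathcal P_\tau$ is nonempty. A lower bound on this gap also applies to the usual lifts of (P0).

**Theorem 1.** *In $\ell$-layered instances, the gap after $\ell+1$ Sherali-Adams rounds is $O(\ell\sqrt k\log k)$.*

Our main result is the following converse.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$. There are infinite families of instances with constantly many layers and costs in $\{0,1\}$ such that:*

*(a) in the first family, $n\le k^{O(1)}$ and the gap after $k^\gamma$ Lasserre rounds is at least $k^{(1-\gamma)/2-\epsilon}$;*

*(b) in the second family, the gap after $n^{\delta}$ Lasserre rounds is at least $n^{1/4-\epsilon}$, for some $\delta=\delta(\epsilon)>0$.*

Taking $\gamma$ small shows that the exponent in Theorem 1 is optimal. Taking $\gamma$ close to $1$ shows that a polylogarithmic gap, which takes $\ell$ rounds for DST, can take more than $k^{0.99}$ rounds for DSF at constant depth.

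The same threshold holds beyond hierarchies. Fix a graph and its pairs. A *formulation with gap $\beta$* is a set $\mathcal Q\subseteq\mathbb R^E$ that contains the incidence vector of every feasible solution and satisfies $c\cdot x\ge OPT(c)/\beta$ for all $x\in\mathcal Q$ and all $c\ge0$. It is an *LP of size $S$* if it is an affine image of a polyhedron with $S$ inequalities. It is an *SDP of size $S$* if it is an affine image of an affine slice of the $S\times S$ positive semidefinite cone.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$.*

*(a) Every feasible instance, layered or not, has an LP formulation of size $n^{O(1/\epsilon)}$ and gap $O_\epsilon(k^{1/2+\epsilon})$.*

*(b) For infinitely many $k$, there are arbitrarily large graphs with $k$ pairs and constantly many layers in which every SDP formulation with gap at most $k^{(1-\gamma)/2-\epsilon}$ has size at least $n^{k^\gamma}$.*

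The exponent $1/2$ is therefore tight. We do not have upper bounds matching the exponent $1/4$ in Theorem 2(b) or the dependence on $\gamma$.

Theorem 1 combines the path embedding of [14] with the junction trees of Chekuri, Even, Gupta and Segev [8]. Theorem 3(a) repackages the junction LPs of [7, 8], and we include it to show that part (b) is tight.

For the lower bounds, we let each pair encode one constraint on many variables. The variables of a constraint are visited along a path, and each variable lies on a large number of these paths. Three things must hold at once.

- A pair must be unable to switch paths at a shared variable. We use the convexity construction of Behrend [1] and Hesse [19]. Path systems without such switches were used for the unlifted LP in [5].
- The system must be locally sparse. We achieve this with a random lift, which preserves the first property.
- The constraints must be locally satisfiable but far from satisfiable globally. We ask that random affine hashes of the labels along each path agree.

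The Lasserre solution is then built as in Grigoriev [17] and Schoenebeck [25]. Linear constraints over large alphabets were used for such gaps in [4, 27], and our balance of degree against alphabet size follows the log-density viewpoint of [9].

Section 2 recalls the hierarchies. As a warmup, Section 3 gives a rounding lemma and proves Theorem 3(a). Sections 4, 5 and 6 prove Theorems 1, 2 and 3(b), respectively.

## 2 Preliminaries

Let $\mathcal P$ be a polytope whose constraints include $0\le x_i\le1$ for each variable. Lifted vectors $y$ are indexed by sets of variables, and $y(\emptyset)=1$.

### 2.1 The Sherali-Adams Hierarchy

To form $\mathrm{SA}_t(\mathcal P)$ [26], multiply every constraint by every product of at most $t$ terms $x_i$ or $1-x_i$. Then replace each monomial with support $S$ by $y(S)$. We use the following standard facts (see [14]).

**Lemma 1.** *Let $y\in\mathrm{SA}_t(\mathcal P)$. The singleton values of $y$ form a point of $\mathcal P$, and $0\le y(S')\le y(S)$ whenever $S\subseteq S'$ and $|S'|\le t+1$. If $|S|\le t$ and $y(S)>0$, then the conditioned vector $y(\,\cdot\cup S)/y(S)$ lies in $\mathrm{SA}_{t-|S|}(\mathcal P)$.*

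### 2.2 The Lasserre Hierarchy

A vector $y$ is in the level-$t$ Lasserre lift [21] if the matrix

$$\Big(\sum_i a_i\,y(I\cup J\cup\{i\})-b\,y(I\cup J)\Big)_{|I|,|J|\le t}$$

is positive semidefinite for every constraint $a\cdot x\ge b$ of $\mathcal P$ and for the trivial constraint $0\ge-1$. Other conventions shift the level by one.

### 2.3 Notation

The *density* of an edge set with respect to a set $X$ of pairs is its cost divided by the number of pairs of $X$ that it connects.

**Definition 2.** *A fractional junction of height $\ell$ at $r\in V$ consists of the following.*

- *Two rooted trees $\mathcal T^+,\mathcal T^-$ of height at most $\ell$. Their nodes are labelled by nodes of $G$, and both roots are labelled $r$. Each tree edge stands for a path of $G$ between its labels, directed away from the root in $\mathcal T^+$ and towards the root in $\mathcal T^-$.*
- *Capacities $z_Q\ge0$ on the tree nodes $Q$. They equal $1$ at the roots and do not increase from parent to child.*
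- *For each pair $p$, a flow in each tree, both of the same value $\phi_p$. The flows go from the root to leaves labelled $t_p$ in $\mathcal T^+$ and $s_p$ in $\mathcal T^-$. The amount $\mu^p_Q$ reaching a node $Q$ is at most $z_Q$.*

*Its cost is the sum, over non-root nodes $Q$, of $z_Q$ times the cost of the path joining $Q$ to its parent.*

## 3 Rounding Fractional Junctions

**Lemma 2.** *Suppose a fractional junction of height $\ell$ has cost $C$, and let $X$ be a set of pairs with $\Phi=\sum_{p\in X}\phi_p>0$. Then some edge set has density $O(\ell\log k)\cdot C/\Phi$ with respect to $X$.*

*Proof.* We use the rounding of Garg, Konjevod and Ravi [15]. Keep the roots, and keep each child $Q'$ of a kept node $Q$ independently with probability $z_{Q'}/z_Q$. Each node $Q$ is kept with probability $z_Q$, so the expected cost is at most $C$.

Fix a pair $p$ and one of the trees. Let $Y$ be the sum of $\mu^p_Q/z_Q$ over the kept leaves. Then $\mathrm E[Y]=\phi_p$. Grouping pairs of leaves by their lowest common ancestor gives

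$$\mathrm E[Y^2]\le\sum_{Q:\,z_Q>0}(\mu^p_Q)^2/z_Q\le\sum_Q\mu^p_Q\le(\ell+1)\phi_p .$$

Hence $\Pr[Y>0]\ge\phi_p/(\ell+1)$.

Sort the values $\phi_p$, $p\in X$, in decreasing order. For some $i$, the $i$-th value $\phi$ satisfies $i\phi\ge\Phi/(1+\ln k)$. Repeat the rounding $\lceil2(\ell+1)/\phi\rceil$ times. Each of the first $i$ pairs is connected with probability at least $1-2\exp(-2)>1/2$. The expected cost is $O(\ell C/\phi)$, so some outcome has density $O(\ell C/(i\phi))$. ∎

*Proof of Theorem 3(a).* Let $\ell=\lceil2/\epsilon\rceil$. For each $r\in V$, take both trees to consist of all node sequences $(r,u_1,\dots,u_i)$ with $i\le\ell$, where repetitions are allowed. Let $\mathcal Q_0$ be the set of vectors $x$ for which the following exist:

- capacities and flows as in Definition 2 at every $r$, such that the values $\phi_p$ of each pair sum to $1$ over all $r$;
- for each tree edge, with lower end $Q$, a flow of value $z_Q$ in $G$ between its labels, such that the sum of all these flows is at most $x$.

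This is an LP of size $n^{O(\ell)}$, and it does not depend on $c$.

Let $x\in\mathcal Q_0$ and $c\ge0$, and let tree edges stand for shortest paths. The junctions cost at most $c\cdot x$ in total. So for every nonempty $X$, one of them has $C/\Phi\le c\cdot x/|X|$. Applying Lemma 2 repeatedly to the unconnected pairs gives $OPT(c)\le O(\ell\log^2k)\,c\cdot x$.

Conversely, route all pairs in an optimum solution. While some node lies on at least $\sqrt k$ remaining routes, serve those pairs by an in-tree and an out-tree at that node, at cost at most $2\,OPT(c)$. This happens at most $\sqrt k$ times. The remaining routes cost at most $\sqrt k\,OPT(c)$ in total, and each is an out-tree at its source.

By Zelikovsky's theorem in its corrected form (see [14]), a tree with at most $k$ terminals can be replaced by a tree of height $\ell$ in the metric closure, at a loss of a factor $\ell k^{1/\ell}$. Merging trees with the same root gives a point of $\mathcal Q_0$. Thus $\min_{x\in\mathcal Q_0}c\cdot x\le\beta\,OPT(c)$ for all $c\ge0$, where $\beta=3\ell k^{1/2+1/\ell}$.

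Since $\mathcal Q_0$ is a polyhedron closed upwards, separation shows that $\mathcal Q_0/\beta$ contains every feasible solution. Its gap is $O(\beta\ell\log^2k)=O_\epsilon(k^{1/2+\epsilon})$. ∎

## 4 Sherali-Adams Gap for $\ell$-Layered Graphs

Let $y\in\mathrm{SA}_{\ell+1}(\mathcal P_\tau)$. We show that every nonempty set $X$ of pairs admits an edge set of density $O(\ell\log k)\,\tau/\sqrt{|X|}$. Theorem 1 follows by repeating this on the unconnected pairs, since $\sum_{i\le k}i^{-1/2}\le2\sqrt k$.

Suppose first that $\sum_{p\in X}y(f^p_e)\le\sqrt{|X|}\,y(x_e)$ for every edge $e$. Then the shortest paths of the pairs in $X$ cost at most $\sqrt{|X|}\,\tau$ in total, and the cheapest one has the required density.

Otherwise, fix an edge $e$ violating this inequality. Condition on $x_e$ to obtain $y'\in\mathrm{SA}_\ell(\mathcal P_\tau)$. By (2), the values $\phi_p=y'(f^p_e)$ equal $y(f^p_e)/y(x_e)$, so $\sum_{p\in X}\phi_p>\sqrt{|X|}$. By Lemma 2, it suffices to build a fractional junction with these values and cost at most $\tau$.

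Let $r$ be the head of $e$. The nodes of $\mathcal T^+$ are the paths $Q$ of $G$ that start at $r$. Set

$$z_Q=y'(\{g_{e,e'}:e'\in Q\}),\qquad \mu^p_Q=y'(\{f^p_e\}\cup\{f^p_{e'}:e'\in Q\}).$$

These sets have size at most $\ell$. In $\mathcal T^-$, the root has one child, of capacity $1$, reached through $e$. Below it we use the symmetric construction on the paths ending at the tail of $e$. We treat $\mathcal T^+$ only; the argument for $\mathcal T^-$ uses (5) in place of (4).

### 4.1 Cost Analysis

**Lemma 3.** *The junction costs at most $\tau$.*

*Proof.* This is the counting argument of [14]. Define $z_Q$ by the same formula for all paths $Q$ starting in the layer of $r$ or later. If $Q$ starts in a later layer, condition on its $g$-variables and apply (4). This shows that the $z$-values of the one-edge backward extensions of $Q$ sum to at most $z_Q$.

Iterating from a single edge $e'$, the paths from $r$ that end with $e'$ have total capacity at most $y'(g_{e,e'})\le y'(x_{e'})$. The two trees use different layers of edges, and $y'(x_e)=1$. So the cost is at most $\sum_{e'}c_{e'}y'(x_{e'})$, which is at most $\tau$ by (6). ∎

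### 4.2 Feasibility

**Lemma 4.** *The capacities do not increase down the tree, and $\mu^p$ is a flow of value $\phi_p$ to leaves labelled $t_p$ with $\mu^p\le z$.*

*Proof.* The first claim follows from Lemma 1.

Let $\mu^p_Q>0$, let $u$ be the last node of $Q$, and condition on the set defining $\mu^p_Q$. In the resulting point, $f^p$ is a unit flow in a layered graph with value $1$ on an edge entering $u$. Hence either $u=t_p$ or exactly one unit leaves $u$. This is flow conservation for $\mu^p$.

Finally, if $|S|\le\ell$ and $S$ contains $f^p_e$ and $f^p_{e'}$, then (3) gives $y'(S\cup\{g_{e,e'}\})=y'(S)$. So replacing $f^p_{e'}$ by $g_{e,e'}$ in $S$ cannot decrease $y'(S)$. Doing this for each $e'\in Q$ and then dropping $f^p_e$ gives $\mu^p_Q\le z_Q$. ∎

This proves Theorem 1.

## 5 Lasserre Gap with Constantly Many Layers

Fix constants $\eta\in(0,1/4]$ and $0<\rho<\theta$. Put

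$$L=\lceil1/\eta\rceil,\qquad \zeta=\frac{1+2\rho+\eta}{\theta-\rho},\qquad \xi=\frac{2+2\rho+\eta+\zeta\max\{0,\,1+\rho-\theta\}}{1-\eta}.$$

Asymptotic notation refers to an integer $B\to\infty$.

### 5.1 The Constraint System

Fix an integer $T>2+2/\eta$. By pigeonhole, some set $Z\subseteq\{0,\dots,B-1\}^T$ of size $D\ge B^{T-2}/T$ consists of vectors of equal Euclidean length. Let $\Gamma=(\mathbb Z/LB\mathbb Z)^T$. For large $B$ we have $D\le|\Gamma|\le D^{1+\eta}$.

A *point* is a pair $(j,o)\in[L]\times\Gamma$, and $j$ is its *position*. For $o\in\Gamma$ and $z\in Z$, the points $C_j=(j,\,o+(j-1)z)$, $j\in[L]$, form a *line* $C$. Each point is on $D$ lines.

A sum of at most $L-1$ vectors of $Z$ does not wrap around in $\Gamma$. Hence two points lie on at most one common line. Also, if $z_1+\dots+z_{L-1}=(L-1)z$ in $\Gamma$ with all these vectors in $Z$, then strict convexity forces $z_i=z$ for all $i$.

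Let $\Lambda=\lceil D^\theta\rceil$. A *variable* is a pair consisting of a point and an element of $[\Lambda]$. For each line $C$ and position $j$, choose an independent uniform permutation $\pi_{C,j}$ of $[\Lambda]$. For $i\in[\Lambda]$, the *track* $P=(C,i)$ consists of the variables $P_j=(C_j,\pi_{C,j}(i))$. There are $N=L|\Gamma|\Lambda$ variables and $K=ND/L$ tracks, and each variable is on $D$ tracks.

**Lemma 5.** *Two variables lie on at most one common track. Moreover, let $u_1,\dots,u_L$ be variables in positions $1,\dots,L$ such that consecutive ones lie on a common track. If $u_1=P_1$ and $u_L=P_L$ for a track $P$, then $u_j=P_j$ for all $j$.*

*Proof.* Two points determine at most one line, and the tracks over one line are disjoint. This gives the first claim.

For the second, convexity shows that the points of $u_1,\dots,u_L$ form the line $C$ of $P$. So each consecutive pair lies on a track over $C$. By disjointness, all these tracks equal $P$. ∎

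Choose powers of two $q=2^h\in(D/2,D]$ and $w=2^a\in[D^\xi,2D^\xi)$. The *labels* are the vectors of $\mathbb F_2^a$. For each track $P$ and position $j$, choose an independent uniform affine map

$$H_{P,j}(\lambda)=A_{P,j}\lambda+b_{P,j}\in\mathbb F_2^h .$$

A labelling $\sigma$ of the variables *satisfies* $P$ if the $L$ values $H_{P,j}(\sigma_{P_j})$ are equal. A *list assignment* gives each variable a set of labels. It satisfies $P$ if some choice from the lists of $P_1,\dots,P_L$ does.

**Lemma 6.** *Let $\alpha=q^{1-1/L}/(16L)$. With probability $1-o(1)$, every list assignment of total size at most $\alpha N$ satisfies at most $K/2$ tracks.*

*Proof.* Fix the permutations, the matrices and a list assignment. At most $N/(4L)$ variables have more than $4L\alpha$ labels, and they lie on at most $K/4$ tracks.

Over the choice of shifts $b_{P,j}$, every other track is satisfied with probability at most $q(4L\alpha/q)^L=4^{-L}\le2^{-8}$. These events are independent. So $K/4$ or more of them occur with probability at most $2^K\cdot2^{-2K}=2^{-K}$.

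There are at most $(Nw+1)^{\alpha N}$ list assignments. This is $2^{o(K)}$, because $\alpha\log(Nw)=o(D)$. A union bound finishes the proof. ∎

### 5.2 Local Expansion

A *check* is a family of vectors $\psi_{P,j}\in\mathbb F_2^h$ with $\sum_j\psi_{P,j}=0$ for every track $P$. Its *size* $|\psi|$ is the number of distinct variables $P_j$ with $\psi_{P,j}\ne0$. Its *boundary* assigns to each variable $u$ the vector

$$(\partial\psi)_u=\sum_{(P,j):\,P_j=u}A_{P,j}^{\top}\psi_{P,j}\in\mathbb F_2^a .$$

For $\chi\in(\mathbb F_2^a)^N$, let $|\chi|$ be the number of variables at which $\chi$ is nonzero. Put $R=\lfloor D^\rho/(96L)\rfloor$, and note that $R\le\Lambda/2$.

**Lemma 7.** *With probability $1-o(1)$, we can delete at most $K/4$ tracks so that every nonzero check $\psi$ on the remaining tracks with $|\psi|\le R$ has $|\partial\psi|>\eta|\psi|$.*

*Proof.* A *configuration* is a nonempty set $I$ of incidences $(P,j)$ with two properties: every track that occurs does so at least twice, and the bipartite graph with edges $\{P,P_j\}$, $(P,j)\in I$, is connected.

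Suppose $I$ has $v$ variables and $m$ tracks, and let $\nu=|I|-m-v+1\ge0$ be its cycle rank. Since $|I|\ge2m$, we have $m\le v+\nu$ and $|I|\le2(v+\nu)$. We consider only $2\le v\le R$.

*Counting configurations.* Fix a track $P^0=(C^0,i^0)$. We claim that the expected number of configurations through $P^0$ with given $v$ and $\nu$ is at most

$$D^{(1+2\rho)(v-1)-(\theta-\rho)\nu}.\qquad(7)$$

The *shape* of a configuration records a position for each of $v$ numbered variables, an unordered family of $m$ subsets of $[v]$ representing the tracks, and the subset representing $P^0$. The subsets are distinct by Lemma 5. For each $m$ there are at most $2^{|I|}v^{|I|}/m!$ such families, where $|I|=m+v+\nu-1$. So the number of shapes is at most

$$L^v\cdot2^{v+\nu}\cdot(4v)^{v+\nu}\sum_m\frac{v^m}{m!}\le(24LR)^{v+\nu}.$$

Fix a shape. Order its variables starting with one on $P^0$, so that each later variable shares a track with an earlier one. There are at most $D^{v-1}$ ways to choose their points. The points determine the lines of all $m$ tracks, since each track has at least two of the variables.

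There are at most $\Lambda^{m-1}$ ways to choose the indices $i$ of the other tracks, keeping the tracks distinct. There are at most $\Lambda^v$ ways to choose the second coordinates of the variables.

The incidences now prescribe $|I|$ values of the permutations. If these are consistent, at most $v\le\Lambda/2$ of them concern any one permutation. So they all hold with probability at most $(2/\Lambda)^{|I|}$. The product of these bounds is at most $(96LR)^{v+\nu}D^{v-1}\Lambda^{-\nu}$. Since $v\le2(v-1)$, this gives (7).

*Dense configurations.* Call $I$ *dense* if $\nu>\zeta(v-1)$. For fixed $v$, the sum of (7) over these $\nu$ is at most $2D^{-\eta(v-1)}$. Summing over $v\ge2$, the track $P^0$ is in a dense configuration with probability $o(1)$.

*Degenerate configurations.* Call $I$ *degenerate* if it is not dense and some check with support exactly $I$ has $|\partial\psi|\le\eta v$.

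There are at most $q^{|I|-m}\le D^{v-1+\nu}$ checks with support $I$. For each of them, the $v$ vectors $(\partial\psi)_u$ are independent and uniform over the choice of the matrices. This is because each variable has an incidence with $\psi_{P,j}\ne0$, and different variables use different matrices. So a fixed $I$ is degenerate with probability at most $D^{v-1+\nu}\,2^v\,w^{-(1-\eta)v}$.

The matrices are independent of the permutations, so we may multiply this bound by (7). For $\nu\le\zeta(v-1)$, the product is at most

$$2^v\,D^{(2+2\rho)v+(1+\rho-\theta)\nu-\xi(1-\eta)v}\le(2D^{-\eta})^v,$$

by the choice of $\xi$. The sum over $v$ and the at most $\zeta v+1$ values of $\nu$ is $o(1)$.

*Deletion.* Delete every track that occurs in a dense or degenerate configuration. By Markov's inequality, at most $K/4$ tracks are deleted with probability $1-o(1)$.

The support of a nonzero check of size at most $R$ on the remaining tracks splits into configurations on disjoint sets of variables. The restriction of the check to each of them is again a check. None of them is dense or degenerate, so in each one the boundary is nonzero at more than an $\eta$ fraction of the variables. ∎

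Fix an outcome for which Lemmas 6 and 7 both hold. From now on, *track* means one of the $k\ge3K/4$ remaining tracks.

Let $d=2\lfloor\eta R/6\rfloor$. A real function of the labelling $\sigma$ has *degree* at most $i$ if it is a sum of functions that each depend on at most $i$ variables.

**Lemma 8.** *There is a linear functional $\tilde{\mathrm E}$ on the functions of degree at most $d$ such that:*

*(i) $\tilde{\mathrm E}[1]=1$, and $\tilde{\mathrm E}[F^2]\ge0$ whenever $F$ has degree at most $d/2$;*

*(ii) $\tilde{\mathrm E}[\mathbf 1_PF]=\tilde{\mathrm E}[F]$ for every track $P$ and every $F$ of degree at most $d-L$, where $\mathbf 1_P$ indicates that $P$ is satisfied.*

*Proof.* We follow [17, 25]. The characters $F_\chi(\sigma)=(-1)^{\langle\chi,\sigma\rangle}$ with $|\chi|\le d$ form a basis. Call such a $\chi$ *derivable* if $\chi=\partial\psi$ for a check with $|\psi|\le R/3$. This check is unique, by Lemma 7 applied to the sum of two candidates. Set $\tilde{\mathrm E}[F_\chi]=(-1)^{\langle\psi,b\rangle}$ if $\chi$ is derivable, and $\tilde{\mathrm E}[F_\chi]=0$ otherwise.

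Suppose $\chi,\chi'$ are derived by $\psi,\psi'$ and $|\chi+\chi'|\le d$. Then $|\psi+\psi'|\le R$, so Lemma 7 gives $|\psi+\psi'|\le d/\eta\le R/3$. Thus $\chi+\chi'$ is derivable, and the signs multiply.

It follows that having a derivable sum is an equivalence relation on $\{\chi:|\chi|\le d/2\}$. In the class of $\chi_0$ we have $\tilde{\mathrm E}[F_\chi F_{\chi'}]=\tilde{\mathrm E}[F_{\chi+\chi_0}]\,\tilde{\mathrm E}[F_{\chi'+\chi_0}]$. So the moment matrix is block diagonal with positive semidefinite blocks of rank one, which proves (i).

For (ii), $\mathbf 1_P$ is the average of $(-1)^{\langle\psi,b\rangle}F_{\partial\psi}$ over the checks $\psi$ supported on $P$. These checks have size at most $L\le R/3$. If $|\chi|\le d-L$, then $\chi$ is derivable exactly when $\chi+\partial\psi$ is, and the two signs differ by the factor $(-1)^{\langle\psi,b\rangle}$. ∎

### 5.3 The Instance and Its Cost

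We use a many-layer version of the gadget of [12].

- For each variable $u$ and label $\lambda$, create a *label edge* $(u,\lambda)^-\to(u,\lambda)^+$ of cost $1$.
- For each track $P$ and $j<L$, add a *connector* $(P_j,\lambda)^+\to(P_{j+1},\lambda')^-$ of cost $0$ whenever $H_{P,j}(\lambda)=H_{P,j+1}(\lambda')$.
- Each variable $u$ in position $1$ gets a node $s_u$ with edges of cost $0$ to all nodes $(u,\lambda)^-$. Each variable $u$ in position $L$ gets a node $t_u$ with edges of cost $0$ from all nodes $(u,\lambda)^+$.

Each track $P$ contributes the pair $(s_{P_1},t_{P_L})$. The instance is $(2L+1)$-layered, and

$$\tfrac34D^{2+\theta}\le k\le2D^{2+\theta+\eta},\qquad n\le3Nw=O(D^{1+\theta+\eta+\xi}).\qquad(8)$$

It is feasible: each pair has a path, since $\tilde{\mathrm E}[\mathbf 1_P]=1$ shows that each track can be satisfied.

**Lemma 9.** $OPT>\alpha N$.

*Proof.* The label edges of a solution form a list assignment whose total size is the cost of the solution. By Lemma 5, a path for the pair of $P$ visits exactly the variables of $P$ and uses only connectors of $P$. So its labels satisfy $P$. All $k>K/2$ tracks are therefore satisfied, and Lemma 6 applies. ∎

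### 5.4 Feasibility

**Lemma 10.** *If $2L+8t\le d$, then the level-$t$ Lasserre lift of $\mathcal P_N$ is nonempty.*

*Proof.* Each edge mentions one or two variables, with a label for each. Say that it *lies over* $P$ if those variables are on $P$. We define the LP variables as $\{0,1\}$-valued functions of $\sigma$.

- $x_e=1$ if $\sigma$ gives the variables of $e$ the labels mentioned by $e$, and $x_e=0$ otherwise.
- $f^P_e=x_e$ if $e$ lies over $P$, and $f^P_e=0$ otherwise.
- $g_{e,e'}=x_ex_{e'}$ if $e$ and $e'$ lie over a common track, and $g_{e,e'}=0$ otherwise.

Each of these depends on at most four variables. Let $y(S)$ be $\tilde{\mathrm E}$ applied to the product of the functions in $S$.

Write the slack of a constraint as a function $W$ of $\sigma$, treating an equation as two inequalities. We must show that $\tilde{\mathrm E}[WF^2]\ge0$ for every $F$ of degree at most $4t$.

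The slack of (6) is identically zero, because $\sigma$ selects exactly $N$ label edges. Constraints (2), (3), the box constraints and the trivial constraint hold for every $\sigma$, and each involves at most $4\le L$ variables.

The same is true of (4). At a node $(u,\lambda)^+$ or $t_u$, at most one incoming edge has $x=1$. If $(u,\lambda)^-$ comes after the head of $e$, then $e$ mentions a variable in an earlier position than $u$. At most one track contains both variables, and at most one incoming edge over that track has $x=1$. Constraint (5) is symmetric.

The flow constraints (1) for the pair of $P$ involve only the $L$ variables of $P$, and they hold whenever $\sigma$ satisfies $P$. By Lemma 8(ii), we may replace their slack $W$ by $\mathbf 1_PW$.

In every case $W$ is now nonnegative and depends on at most $L$ variables. Then $\sqrt W F$ has degree at most $L+4t\le d/2$, and Lemma 8(i) gives $\tilde{\mathrm E}[WF^2]\ge0$. ∎

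*Proof of Theorem 2.* By Lemmas 9 and 10, the gap after $\Omega(D^\rho)$ rounds is at least $\alpha=\Omega(D^{1-\eta})$.

For (a), take $\rho=(2\gamma+2\eta)/(1-\gamma)$ and $\theta=\rho+\eta$. Then $\rho>\gamma(2+\theta+\eta)$, so by (8) the number of rounds exceeds $k^\gamma$ by a polynomial factor. As $\eta\to0$, we have $(1-\eta)/(2+\theta+\eta)\to(1-\gamma)/2$. A sufficiently small $\eta$ therefore gives the claimed gap, and (8) gives $n\le k^{O(1)}$.

For (b), take $\theta=1$ and $\rho=\eta$. Then $\zeta=1+O(\eta)$ and $\xi=2+O(\eta)$, so $n\le D^{4+O(\eta)}$. For small $\eta$, the gap is at least $n^{1/4-\epsilon}$ after $n^{\eta/5}$ rounds. ∎

## 6 General Semidefinite Formulations

We use two published results. The first is the factorization theorem [6, 16]. Let $\mathcal Q$ be an SDP of size $S$. For any finite collections of points of $\mathcal Q$ and of inequalities valid on $\mathcal Q$, the matrix of slacks has positive semidefinite (psd) rank at most $S+1$.

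For the second, let $\deg_{\rm sos}(F)$ be the least even integer $j$ such that $F:\{0,1\}^m\to\mathbb R_{\ge0}$ is a sum of squares of polynomials of degree at most $j/2$.

**Theorem 4 (Lee, Raghavendra and Steurer [22]).** *Let $F:\{0,1\}^m\to\mathbb R_{\ge0}$ have $\deg_{\rm sos}(F)=j+2$. There is a constant $C_F>0$ such that the following holds for all $M\ge2m$. The matrix with entries $F(\omega_J)$, indexed by $\omega\in\{0,1\}^M$ and the $m$-element sets $J\subseteq[M]$, has psd rank at least $C_F(M/\log M)^{j/4}$.*

*Proof of Theorem 3(b).* Fix a constraint system with the parameters used for Theorem 2(a). Since $a=O(\log D)$, for small $\eta$ and large $B$ we have $\alpha/2\ge k^{(1-\gamma)/2-\epsilon}$ and $d/(5a)\ge k^\gamma$.

View a labelling as a string of $m=aN$ bits. Let $\mathrm{viol}(\sigma)$ count the pairs $(P,j)$ with $j<L$ and $H_{P,j}(\sigma_{P_j})\ne H_{P,j+1}(\sigma_{P_{j+1}})$. Put $F=\mathrm{viol}-N$.

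By Lemma 6, $\mathrm{viol}\ge K/4\ge N$, so $F\ge0$. By Lemma 8(ii), $\tilde{\mathrm E}[F]=-N<0$. Lemma 8(i) then gives $\deg_{\rm sos}(F)\ge d+2$.

Build the graph of Section 5.3 with label set $[M]^a$, and include the connectors for *all* pairs of labels. It has $k$ pairs and $n\le3NM^a$ nodes. A string $\omega\in\{0,1\}^M$ decodes a label $(i_1,\dots,i_a)$ to $(\omega_{i_1},\dots,\omega_{i_a})\in\mathbb F_2^a$. Let $c_\omega$ assign cost $1$ to the label edges and to the connectors whose decoded labels have different hashes. All other edges cost $0$.

We claim that $OPT(c_\omega)\ge\alpha N$. If a solution has at most $\alpha N$ label edges, then its decoded lists leave at least $K/4$ tracks unsatisfied, by Lemma 6. By Lemma 5, the path of each such track uses a connector of cost $1$ that belongs to that track alone. So the solution costs at least $K/4\ge\alpha N$.

Given an $m$-element set $J\subseteq[M]$, list it in increasing order and cut it into $N$ blocks of length $a$. These blocks give each variable one label. The edges consistent with these labels form a feasible solution $x^J$, and

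$$c_\omega\cdot x^J=N+\mathrm{viol}(\omega_J).$$

Now let $\mathcal Q$ be an SDP formulation of size $S$ with gap at most $\alpha/2$. The inequalities $c_\omega\cdot x\ge2N$ are valid on $\mathcal Q$, and their slacks at the points $x^J$ are exactly $F(\omega_J)$. The factorization theorem and Theorem 4 give

$$S+1\ge C_F(M/\log M)^{d/4}.$$

For all sufficiently large $M$, this implies $S\ge n^{d/(5a)}\ge n^{k^\gamma}$. ∎

## References

1. F. Behrend. On sets of integers which contain no three terms in arithmetical progression. Proc. Nat. Acad. Sci., 1946.
2. A. Belgi. Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.
3. P. Berman, A. Bhattacharyya, K. Makarychev, S. Raskhodnikova, and G. Yaroslavtsev. Approximation algorithms for spanner problems and directed Steiner forest. Information and Computation, 2013.
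4. A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, and Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest k-subgraph. In proceedings of SODA, 2012.
5. G. Bodwin, G. Hoppenworth, and O. Trabelsi. Bridge girth: a unifying notion in network design. In proceedings of FOCS, 2023.
6. G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res., 2015.
7. D. Chakrabarty, A. Ene, R. Krishnaswamy, and D. Panigrahi. Online buy-at-bulk network design. SIAM J. Computing, 2018.
8. C. Chekuri, G. Even, A. Gupta, and D. Segev. Set connectivity problems in undirected graphs and the directed Steiner network problem. ACM Trans. Algorithms, 2011.
9. E. Chlamtáč, P. Manurangsi, D. Moshkovitz, and A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. In proceedings of SODA, 2017.
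10. M. Dinitz, Y. Nazari, and Z. Zhang. Lasserre integrality gaps for graph spanners and related problems. arXiv:1905.07468, 2019.
11. I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In proceedings of ITCS, 2018.
12. Y. Dodis and S. Khanna. Designing networks with bounded pairwise distance. In proceedings of STOC, 1999.
13. J. Feldman and M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. SIAM J. Computing, 2006.
14. Z. Friggstad, J. Könemann, Y. Kun-Ko, A. Louis, M. Shadravan, and M. Tulsiani. Linear programming hierarchies suffice for directed Steiner tree. In proceedings of IPCO, 2014.
15. N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms, 2000.
16. J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. Math. Oper. Res., 2013.
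17. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science, 2001.
18. M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.
19. W. Hesse. Directed graphs requiring large numbers of shortcuts. In proceedings of SODA, 2003.
20. G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.
21. J. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In proceedings of IPCO, 2001.
22. J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In proceedings of STOC, 2015.
23. P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In proceedings of ITCS, 2021.
24. T. Rothvoss. Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473, 2011.
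25. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In proceedings of FOCS, 2008.
26. H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math., 1990.
27. M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In proceedings of STOC, 2009.
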